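# The Price of Locality in Adversarially Robust Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally biased randomized smoothing robustifies a classifier using the data near each input, as do nearest neighbor defenses. We determine what this locality costs. Consider attacks of radius $r$ in $\mathbb R^d$, and any rule, randomized and computationally unbounded, that knows the data distribution exactly within distance $R$ of the input. For three or more classes and every norm, the smallest achievable worst-case excess robust error is of order $\min\{1,dr/R\}$. This holds with universal constants for all large $d$ and all $R\le 2^dr$. For Euclidean attacks and $\sqrt d\ll R/r\ll d$, we find the cost exactly: the best approximation ratio with $n$ classes tends to $2-2/n$, and to $2$ for deterministic rules. Two classes can therefore be robustified almost optimally at a radius of order $\sqrt d\,r$, while a third class raises the necessary radius to order $dr$.

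**Keywords:** Adversarial robustness, randomized smoothing, local rules, multiclass classification

## 1. Introduction

Accurate classifiers can often be fooled by small input perturbations (Szegedy et al., 2014), which is an obstacle to their use in safety-critical systems. Randomized smoothing addresses this by averaging a base classifier over input noise (Lecuyer et al., 2019; Cohen et al., 2019). Using the same noise everywhere costs accuracy, and letting the variance depend on the input has limited benefit in high dimension (Súkeník et al., 2022).

Anderson and Sojoudi (2022) proposed that the data should steer the smoothing. Their *locally biased randomized smoothing* moves the decision boundary in a direction supplied by a *direction oracle*, which they approximate by the label of the nearest training point. The method is binary and applies to arbitrary norms. Its premise is that robustness is a local property, so that nearby data reveal how the boundary should move. They leave open the choice of a better oracle and the extension to more classes.

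Both questions depend on how good a classifier built from nearby data can be. For clean accuracy, locality costs nothing: the Bayes classifier is determined pointwise, and local averaging converges to it (Stone, 1977). Locality also costs nothing for robust accuracy when the classes are well separated (Bhattacharjee and Chaudhuri, 2020). For general distributions, that work reaches the optimal robust accuracy only after a pruning step that processes the entire data set.

We show that a step with a large range is unavoidable, and we determine the range. Our lower bounds give the rule the exact local distribution, so they are not caused by a shortage of samples or computation.

### 1.1. Contributions

For Euclidean attacks, we construct a direction oracle whose approximation ratio tends to $2-2/n$ once $R/r\gg\sqrt d$, and we prove that no local rule does better while $R/r\ll d$ (Theorem 4). For every norm and $n\ge3$, we prove matching bounds of order $\min\{1,dr/R\}$ on the excess robust error (Theorem 6). The lower bound persists if the rule knows the true label function and is given a finite-precision base classifier trained on the whole distribution (Corollary 7).

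## 2. Local Robustification: Review, Formalization, and Related Works

### 2.1. Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with closed balls $B(x,R)$. By rescaling, **we take the attack radius to be $r=1$ from now on**. A *distribution* $P$ is a finitely supported probability measure on $\mathbb R^d\times\{1,\dots,n\}$. An *atom* is a labeled point $u=(x_u,y_u)$ in its support. The robust error of a classifier $f$ is

$$\mathcal L_P(f)=P\{u: f(x)\ne y_u\text{ for some }x\in B(x_u,1)\},$$

and $\mathcal L_P^*=\min_f\mathcal L_P(f)$. Atoms outside this event are *protected* by $f$.

Two atoms *conflict* if they have different labels and lie at distance at most $2$. A *cover* is a set of atoms that contains a member of each conflicting pair.

**Proposition 1 (Yang et al. (2020))** *A set of atoms can be protected by one classifier if and only if it contains no conflict. Hence $\mathcal L_P^*$ is the least mass of a cover.*

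**Proof** The unit balls of two conflicting atoms intersect, so no classifier protects both. Given a conflict-free set, output at $x$ the label of any member within distance $1$ of $x$, and a default label if there is none. ∎

### 2.2. Review of Locally Biased Randomized Smoothing

Given a binary score function $g$, Anderson and Sojoudi (2022) classify by the sign of

$$g^\mu(x)=g(x)+\alpha\,\hat y(x)\,\|\nabla g(x)\|_*,\tag{1}$$

where $\hat y(x)\in\{-1,1\}$ is the approximate direction oracle and $\|\cdot\|_*$ is the dual norm. As $\alpha$ grows, the prediction becomes $\hat y(x)$ wherever $\nabla g(x)\neq0$. For fixed $g$, the prediction at $x$ depends on the data only through the points that the oracle consults.

### 2.3. Local Rules

We keep only this last property.

**Definition 2** *An* $R$-local rule *assigns to each distribution $P$ a classifier of the form*

$$f_P(x)=F\big(x,\ P|_{B(x,R)},\ \omega\big).$$

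*Here $F$ is measurable, $P|_{B(x,R)}$ lists the atoms in $B(x,R)$ with their masses, and $\omega$ is a random seed that is shared by all inputs and does not depend on $P$. The rule is* deterministic *if it ignores $\omega$.*

The map $F$ may contain any fixed base classifier. The definition therefore includes (1) with any oracle that consults data within distance $R$. It also includes every smoothing scheme that chooses its measure at $x$ from those data.

The *excess error* of locality is

$$\mathcal E_n(R)=\inf_{R\text{-local rules}}\ \sup_P\ \big(\mathbb E\,\mathcal L_P(f_P)-\mathcal L_P^*\big).$$

The *approximation ratio* $\mathcal A_n(R)$ is the infimum of those $A$ for which some $R$-local rule satisfies $\mathbb E\,\mathcal L_P(f_P)\le A\mathcal L_P^*$ for every $P$. We write $\mathcal A^{\rm det}_n(R)$ when the rule must be deterministic. Note that $\mathcal E_n(R)\le\mathcal A_n(R)-1$.

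### 2.4. Related Works

The optimal robust error has been characterized through optimal transport (Bhagoji et al., 2019; García Trillos et al., 2023). Wang et al. (2018) and Yang et al. (2020) prune the data before applying nearest neighbors, and Bhattacharjee and Chaudhuri (2020) prove that the latter method is consistent. Zhang et al. (2026) study statistical rates for nonparametric robust classification. Montasser et al. (2022) show that "local learners" are suboptimal, but their term restricts knowledge of the perturbation sets rather than access to distant data. We know of no published bounds on the radius needed to approach $\mathcal L_P^*$ for general $P$.

The closest results concern distributed vertex cover on abstract graphs. Kuhn et al. (2016) prove lower bounds for constant-factor approximation. Göös and Suomela (2012) show that near-optimal covers require a logarithmic number of rounds even on bipartite graphs, because locally optimal solutions are costly to join together. An argument of Trevisan, reported by Parnas and Ron (2007), rules out ratios below $2$ by hiding a bipartition. We use the last two ideas. These theorems do not transfer directly, because our rules see coordinates and labels, share randomness, and are limited by distance in a space of fixed dimension.

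Our tools have the following origins. Random ball carving appears in Charikar et al. (1998). The cosine kernel is used for a related purpose by Alon and Klartag (2009). Naor (2024) treats the distinction between partitions that rarely separate pairs and those that rarely cut balls, which underlies our scales $\sqrt d$ and $d$. The rounding factor $2-2/n$ is due to Hochbaum (1983). Our fixed-point argument resembles the topological argument of Chase et al. (2023). The graph in Appendix A.2 combines the linearity test of Blum et al. (1993) with reductions of Feige et al. (1996) and Poljak (1974).

## 3. Robustifying Against Euclidean Attacks

In this section $\|\cdot\|=\|\cdot\|_2$.

### 3.1. A Direction Oracle from Smoothed Pruning

We solve the pruning problem in every window and average the solutions. For $a>0$, let $\psi(z)=\prod_i a^{-1/2}\cos(\pi z_i/2a)$ on the cube $[-a,a]^d$ and $\psi(z)=0$ elsewhere. Put $\psi_x=\psi(\cdot-x)$. Then $\int\psi^2=1$. The partial derivatives of $\psi$ are orthogonal in $L^2$ and have norm $\pi/2a$, so in any dimension

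$$\|\psi_x-\psi_{x'}\|_{L^2}\le\frac{\pi}{2a}\|x-x'\|.\tag{2}$$

**Proposition 3** *If $R>1+2\pi\sqrt d$ and $\lambda=1-2\pi\sqrt d/(R-1)$, then $\mathcal A_n(R)\le(2-2/n)/\lambda$ and $\mathcal A_n^{\rm det}(R)\le2/\lambda$.*

**Proof** Take $a=(R-1)/(2\sqrt d)$. For each $z\in\mathbb R^d$, give atom $u$ the weight $P(u)\psi_{x_u}(z)^2$. Let $C_z$ be a minimum-weight cover of the atoms of positive weight, with ties broken lexicographically. Define

$$s(u)=\frac1\lambda\int\psi_{x_u}(z)^2\,\mathbf 1\{u\in C_z\}\,dz.$$

This score depends only on atoms within distance $2a\sqrt d=R-1$ of $x_u$. Comparing each $C_z$ with a globally optimal cover gives $\sum_uP(u)s(u)\le\mathcal L_P^*/\lambda$. If $u$ and $u'$ conflict, then Cauchy–Schwarz and (2) give

$$\lambda\big(s(u)+s(u')\big)\ge\int\min\{\psi_{x_u}^2,\psi_{x_{u'}}^2\}\ge1-\|\psi_{x_u}-\psi_{x_{u'}}\|_{L^2}\ge\lambda.$$

Thus the atoms with $s\ge1/2$ form a cover of mass at most $2\mathcal L_P^*/\lambda$. Discarding them and applying the classifier of Proposition 1 is a deterministic $R$-local rule.

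For the randomized rule, draw a uniform class $i$ and an independent uniform $U\in(0,1/2)$. Discard atoms of class $i$ with $s\ge1-U$, and atoms of other classes with $s\ge U$. The discarded atoms again form a cover. An atom with $s\le1/2$ is discarded with probability $(2-2/n)s$. An atom with $s>1/2$ is discarded with probability at most $1-1/n+(2s-1)/n\le(2-2/n)s$. ∎

For $n=2$, this classifier can serve as $\hat y$ in (1).

### 3.2. The Exact Price of Locality

Both ratios remain optimal until $R$ reaches order $d$.

**Theorem 4** *For every $n\ge2$ there is a constant $C_n$ such that, for Euclidean attacks and all $R\ge14\sqrt d$,*

$$\max\Big\{\Big|\mathcal A_n(R)-\Big(2-\frac2n\Big)\Big|,\ \big|\mathcal A_n^{\rm det}(R)-2\big|\Big\}\le C_n\Big(\frac{\sqrt d}{R}+\frac{R^2}{d^2}\Big).$$

**Proof** See Appendix A.1. ∎

To see why a third class matters, consider a hexagon of equal masses labeled $1,2,3,1,2,3$, in which only neighbors conflict. There are two optimal solutions, each protecting alternate vertices. A half turn preserves the labeled hexagon and exchanges the two solutions. Now place such a hexagon above each point of a fine high-dimensional grid, with an orientation that varies randomly and slowly. A global classifier can follow one solution everywhere. A local rule must keep switching between the two, and in high dimension almost every point lies next to a switch. The rule then protects only about two vertices per hexagon, as a constant classifier does.

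In general, the proof gives distributions on which robust accuracy $1/2$ is attainable, while a rule with $R\ll d$ attains at most $1/n+o(1)$.

## 4. Extension to Arbitrary Norms

A radius of order $d$ removes the rounding loss in every norm.

**Proposition 5** *For every norm, every $n$, and every $R>3$, we have $\mathcal A_n(R)\le\big(\frac{R+1}{R-3}\big)^d$.*

**Proof** Let $D=(R-1)/2$. The seed is a unit-intensity Poisson process on $\mathbb R^d\times[0,\infty)$, viewed as centers with arrival times. *Register* an atom $u$ with a center $z$ if $z\in B(x_u,D+1)$ and no earlier center lies in $B(x_u,D-1)$. Let $f_z$ be an optimal classifier for the atoms registered with $z$. At $x$, output $f_z(x)$ for the earliest center $z\in B(x,D)$. This uses only atoms within distance $2D+1=R$ of $x$.

If $x\in B(x_u,1)$, then $u$ is registered with the center used at $x$. So an unprotected atom is left unprotected by some $f_z$ with which it is registered. For each $z$, the mass of such atoms is at most the mass of the registered members of a fixed optimal cover. The number of centers with which an atom is registered is geometric with mean $\big(\frac{D+1}{D-1}\big)^d$. Summing over $z$ proves the claim. ∎

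Our main theorem shows that no choice of norm allows a better order.

**Theorem 6** *There are universal constants $c,C,d_0>0$ such that, for every $d\ge d_0$, every norm on $\mathbb R^d$, every $n\ge3$, and every $0<R\le2^d$,*

$$c\min\{1,d/R\}\le\mathcal E_n(R)\le C\min\{1,d/R\}.$$

**Proof** See Appendix A.2. ∎

The hexagon argument uses a Euclidean Poincaré inequality. For a general norm, we replace the hexagon by a three-class configuration with exponentially many symmetric optimal solutions, which are far from one another. Symmetry forces a local rule to use each solution only on a sparse set. The Brunn–Minkowski inequality then shows that these sets have large boundaries, whatever the norm.

In practice, the base classifier in (1) is trained on data from the whole space. This does not remove the obstruction.

**Corollary 7** *Under the hypotheses of Theorem 6, there is a function $y\colon\mathbb R^d\to\{1,2,3\}$ with the following property. For every finite family of $R$-local rules, some distribution labeled by $y$ gives every rule in the family an expected excess error of at least $\frac c2\min\{1,d/R\}$.*

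**Proof** The random distribution in Appendix A.2 does not depend on the rule. It is labeled by a fixed function that is invariant under translations in a subspace $H$. Mix $J$ independent copies with equal weights, translated far apart along $H$. For a given rule, the seed-averaged excess errors on the copies are independent, lie in $[0,1]$, and have means at least $c\min\{1,d/R\}$. For large $J$, apply Chebyshev's inequality and a union bound over the family. ∎

A network of fixed size and precision has finitely many parameter settings, so the corollary applies however it is trained. The rules may also be given $y$, which has zero clean error.

## 5. Conclusions

With at least three classes, local robustification within a small excess error $\varepsilon\ge d\,2^{-d}$ requires a radius of order $dr/\varepsilon$ in every norm, and this radius suffices. For Euclidean attacks, the cost at intermediate radii is asymptotically the factor $2-2/n$, or $2$ without randomness.

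These are worst-case results. The hard distributions have very large supports, the constant $c$ in Theorem 6 is tiny, and we make no claim of computational efficiency. We have not determined the excess error of randomized binary rules, or the Euclidean ratio for $R\ll\sqrt d$.

## Appendix A. Proofs

For randomized rules, we construct a random distribution $P$ that does not depend on the rule and prove a bound in expectation for each fixed seed. Averaging over the seed then gives one distribution on which the bound holds.

### A.1. Euclidean Attacks

**Lemma 8** *Let $v\colon\mathbb R^m\to[-1,1]$ be a random $K$-Lipschitz function. Suppose that $v(x)$ and $v(x')$ are independent whenever $\|x-x'\|_2>D$. Then*

$$\frac1{T^m}\int_{[0,T]^m}\operatorname{Var}v(x)\,dx\le\frac{128K^2D^2}{m^2}+o(1)$$

*as $T\to\infty$, uniformly over such $v$.*

**Proof** Let $t=4D/\sqrt m$ and fix $x$. For $b\in\{0,1\}^m$, put $U(b)=v(x+tb)-\mathbb Ev(x+tb)$. Let $\hat U(S)$, for $S\subseteq\{1,\dots,m\}$, be its Walsh coefficients, and set

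$$V_x=2^{-m}\sum_b\mathbb EU(b)^2=\sum_S\mathbb E\hat U(S)^2.$$

The variables $U(b)$ and $U(b')$ are independent if $b$ and $b'$ differ in more than $m/16$ coordinates. Bound each remaining covariance by the mean of the two variances. With $\beta=\sum_{j\le m/16}\binom mj$, this gives $\mathbb E\hat U(S)^2\le2^{-m}\beta V_x$.

The sets with $|S|\le m/16$ therefore contribute at most $2^{-m}\beta^2V_x$ to $V_x$. This is at most $V_x/2$, because $\beta=1$ for $m<16$ and $\beta\le2^{0.34m}$ always. Writing $b^{(i)}$ for $b$ with bit $i$ flipped, we obtain

$$\frac m8V_x\le4\sum_S|S|\,\mathbb E\hat U(S)^2=\sum_i2^{-m}\sum_b\mathbb E\big(U(b)-U(b^{(i)})\big)^2.$$

Each expectation on the right is at most $t$ times the integral of $\mathbb E(\partial_iv)^2$ along the corresponding edge. Integrating over $x\in[0,T]^m$ and using $\|\nabla v\|_2\le K$ almost everywhere yields

$$\frac m8\int_{[t,T]^m}\operatorname{Var}v\le t^2K^2(T+t)^m.$$

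The claim follows on dividing by $T^m$. ∎

For finite sets $A_+,A_-$ and $\delta>0$, we will use the function

$$v(x)=\min\{1,\operatorname{dist}(x,A_-)/\delta\}-\min\{1,\operatorname{dist}(x,A_+)/\delta\}.\tag{3}$$

It is $(2/\delta)$-Lipschitz, and $v(x)$ depends only on the parts of $A_\pm$ within distance $\delta$ of $x$.

**Theorem 4** *For every $n\ge2$ there is a constant $C_n$ such that, for Euclidean attacks and all $R\ge14\sqrt d$, both $|\mathcal A_n(R)-(2-2/n)|$ and $|\mathcal A_n^{\rm det}(R)-2|$ are at most $C_n(\sqrt d/R+R^2/d^2)$.*

**Proof** Proposition 3 gives the upper bounds, since $\lambda\ge1/2$. For the lower bounds, we may assume that $d$ is large in terms of $n$, because $R^2/d^2\ge1/d$.

*Randomized rules: the construction.* The bound is trivial for $n=2$, so let $n\ge3$. Split $\mathbb R^d$ orthogonally as $H\oplus Z$, with $\dim H=m=\lfloor c_nd\rfloor$ and $\dim Z=N\ge d/2$. The small constant $c_n$ is chosen below. Let $\delta=1/(2n)$. Tile a large cube $[0,T]^m\subset H$ by cubes of diameter $\delta/2$, and call their centers *sites*. By comparing volumes, at most $(50n)^m$ sites lie within distance $2$ of any site.

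Choose unit vectors $b_1,\dots,b_n\in\mathbb R^n$ with pairwise inner products $-1/(n-1)$. Take the kernel $\psi$ on $H$ with $a=50n$. Let $W_1,\dots,W_N$ be independent Gaussian white noises on $L^2(H;\mathbb R^n)$. For each site $e$ and class $i$, define

$$\theta_i(e)=\sqrt{2/N}\,\big(W_l(\psi_eb_i)\big)_{l=1}^N\in Z.$$

Call $e$ *active* if, for all $i\ne j$ and all sites $e'$ with $\|e-e'\|\le2$,

$$\|\theta_i(e)+\theta_j(e')\|\le2-\delta,\qquad\|\theta_i(e)-\theta_j(e')\|>2.\tag{4}$$

By (2), the $L^2$ norm of $\sqrt2(\psi_eb_i\pm\psi_{e'}b_j)$ is within $0.1/n$ of $2\sqrt{1\mp1/(n-1)}$. It is thus at most $2-0.9/n$ for the sum and at least $2+0.7/n$ for the difference. By Gaussian concentration, $\|\theta_i(e)\pm\theta_j(e')\|$ is within a factor $1\pm0.1/n$ of this norm, except with probability $2\exp(-c'N/n^2)$ for a universal $c'>0$. These estimates imply (4). For small enough $c_n$, a union bound shows that each site is inactive with probability at most $\exp(-c_n'd)$, where $c_n'>0$.

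Give all sites equal mass. An active site $e$ divides its mass equally among the $2n$ atoms $(e+s\theta_i(e),\,i)$, where $s\in\{+,-\}$ is the *sign* of the atom. Inactive sites send their mass to one remote atom. By (4) and orthogonality, the positive atoms contain no conflict, so $\mathcal L_P^*\le1/2$. Also by (4), atoms with opposite signs and different labels conflict whenever their sites are within distance $\delta$.

*Randomized rules: the bound.* Fix the seed. Call an active site *decided* if at least three of its atoms are protected. These atoms share a sign, since otherwise two of them would have opposite signs and different labels. Let $A_\pm$ be the set of decided sites of each sign. For the same reason, $\operatorname{dist}(A_+,A_-)>\delta$. Define $v$ on $H$ by (3). Then $v=\pm1$ on $A_\pm$, and $|v|\ge1/2$ throughout the tile of each decided site.

Negating all the white noises preserves their law and leaves $P$ unchanged, but exchanges the two signs. Hence $\mathbb Ev(x)=0$ for every $x$.

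The value $v(x)$ is determined by the atoms at sites within distance $\delta+R+1$ of $x$. These atoms, and the activity of their sites, are determined by the noise within distance $R+4+50n\sqrt m$ of $x$. Lemma 8 thus applies with $K=4n$ and $D=O_n(R)$. For large $T$, the expected fraction of decided sites is at most

$$\frac4{T^m}\int_{[0,T]^m}\mathbb Ev^2=O_n(R^2/d^2).$$

An undecided active site has at most a $1/n$ fraction of its mass protected. Therefore

$$\mathbb E\,\mathcal L_P(f_P)\ge1-1/n-O_n(R^2/d^2).$$

Since $\mathcal L_P^*\le1/2$, the bound on $\mathcal A_n(R)$ follows.

*Deterministic rules.* We use only two classes, written $\pm1$. Take as sites a fine cubic grid in $[0,T]^d$. Give the sites independent labels $Y_e$ with means $\tau_e\in[-1,1]$, and let $P$ be uniform on the pairs $(e,Y_e)$. A constant classifier shows that $\mathcal L_P^*\le1/2$.

Let $A_+$ be the set of sites where $f_P$ outputs $+1$, and let $A_-$ contain the other sites. Define $v$ by (3) with $\delta=1$. If $(e,Y_e)$ is protected, then $v(e)=Y_e$.

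The expectation $\mathbb E_\tau v(e)$ is a polynomial in $\tau$. By Brouwer's theorem, the map that replaces each $\tau_e$ by the projection of $\tau_e-\mathbb E_\tau v(e)$ onto $[-1,1]$ has a fixed point. There, $\mathbb Ev(e)>0$ implies $\tau_e=-1$, and $\mathbb Ev(e)<0$ implies $\tau_e=1$. So $Y_e\,\mathbb Ev(e)\le0$ almost surely, and

$$\Pr[v(e)=Y_e]\le\Pr\big[|v(e)-\mathbb Ev(e)|\ge1\big]\le\operatorname{Var}v(e).$$

Lemma 8 applies with $K=2$ and $D=2(R+1)$. The function $\operatorname{Var}v$ is $8$-Lipschitz, so its average over the sites approaches its average over the cube as the grid is refined. For large $T$ and a fine grid, the expected protected mass is $O(R^2/d^2)$. Hence $\mathcal A_n^{\rm det}(R)\ge2-O(R^2/d^2)$. ∎

### A.2. Arbitrary Norms

We write $\operatorname{vol}$ for Lebesgue measure and $B_\delta=B(0,\delta)$.

**Lemma 9** *Let $\Omega$ be a compact subset of a normed space of dimension $m\ge2$, and let $0<\delta\le D$. Let $A_1,\dots,A_J\subseteq\Omega$ be random compact sets at pairwise distances greater than $2\delta$. Suppose that, for each $i$ and almost all $x,x'$ with $\|x-x'\|>D$,*

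$$\Pr[x,x'\in A_i]\le4^{-m}\Pr[x\in A_i].$$

*Then*

$$\Big(1+\frac{m\delta}{10D}\Big)\,\mathbb E\sum_i\operatorname{vol}(A_i)\le\operatorname{vol}(\Omega+B_\delta).$$

**Proof** Fix $A=A_i$ and let $L=4D$. Put $A^z=A\cap B(z,L)$ and $\alpha_z=\operatorname{vol}(A^z)/\operatorname{vol}(B_L)$, so that $\int\alpha_z\,dz=\operatorname{vol}(A)$. Splitting pairs of points according to whether their distance exceeds $D$ gives $\mathbb E\alpha_z^2\le2\cdot4^{-m}\mathbb E\alpha_z$. Consequently,

$$\mathbb E\big[\alpha_z\mathbf 1\{\alpha_z>2^{-m}\}\big]\le2^m\,\mathbb E\alpha_z^2\le\tfrac12\mathbb E\alpha_z.\tag{5}$$

If $\alpha_z>0$, the Brunn–Minkowski inequality gives

$$\operatorname{vol}(A^z+B_\delta)\ge\operatorname{vol}(A^z)\big(1+\alpha_z^{-1/m}\delta/L\big)^m.$$

Also $A^z+B_\delta\subseteq(A+B_\delta)\cap B(z,L+\delta)$. Integrating over $z$ yields

$$\operatorname{vol}(A+B_\delta)\ge\int_{\alpha_z>0}\alpha_z\Big(\frac{L+\alpha_z^{-1/m}\delta}{L+\delta}\Big)^m dz.$$

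The factor multiplying $\alpha_z$ is always at least $1$. It is at least $1+m\delta/(5D)$ when $\alpha_z\le2^{-m}$. By (5),

$$\mathbb E\operatorname{vol}(A+B_\delta)\ge\Big(1+\frac{m\delta}{10D}\Big)\mathbb E\operatorname{vol}(A).$$

The sets $A_i+B_\delta$ are disjoint subsets of $\Omega+B_\delta$, so summing over $i$ finishes the proof. ∎

**The graph.** We next build the replacement for the hexagon. Fix $h=10^5$ and $\Lambda=2h+1$. Let $V=\mathbb F_2^{2m}$, and let $V^*$ be its set of $4^m$ linear functionals. A *test* is a linearly independent pair $t=(a,b)\in V^2$. There are two kinds of *core vertices*, where $\alpha,\beta\in\mathbb F_2$:

- A *literal* $(a,\alpha)$, with $a\ne0$, gives the vector $a$ the value $\alpha$.
- An *assignment* $(t,\alpha,\beta)$ gives $a,b,a+b$ the values $\alpha,\beta,\alpha+\beta$.

The *core* of $t$ consists of its four assignments and the six literals on $a,b,a+b$. Two vertices of a core *contradict* if they give some vector different values. Each core has $21$ contradictory pairs.

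For every ordered contradictory pair $(u,u')$, add one path $u=p_0,p_1,\dots,p_\Lambda=u'$ with new interior vertices, called a *wire*. Let $\Gamma$ be the union of the wires. The *gadget* $\Gamma_t$ consists of the core of $t$ and its $42$ wires. It has $M=10+84h$ vertices. Put $M^*=4+42h$.

The *level* of $p_j$ is $j\bmod\Lambda$, so core vertices have level $0$. An *anchor* is a core vertex or a wire. Each vertex $p$ receives a probability vector $\kappa_p$ on the anchors. On the wire $w$ from $u$ to $u'$, for $0\le j\le h$, set

$$\kappa_{p_j}=\Big(1-\frac jh\Big)\mathbf 1_u+\frac jh\mathbf 1_w,\qquad\kappa_{p_{\Lambda-j}}=\Big(1-\frac jh\Big)\mathbf 1_{u'}+\frac jh\mathbf 1_w.$$

Adjacent vertices satisfy $\|\kappa_p-\kappa_{p'}\|_1\le2/h$. Call $p$ and $p'$ *unrelated* if $\kappa_p$ and $\kappa_{p'}$ have disjoint supports.

Each $\ell\in V^*$ acts on $\Gamma$ by adding $\ell(a)$ to the value given to each vector $a$. This action permutes the anchors and preserves the levels and every gadget.

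A test $t$ is *tight* for an independent set $S$ if $|S\cap\Gamma_t|=M^*$. Call $S$ *good* if at least $99\%$ of the tests are tight.

**Lemma 10** *For large $m$, the following hold.*

*(a) An independent set has at most $M^*$ vertices in each gadget.*

*(b) There is an independent set $S^*$ for which every test is tight, and in which any two vertices on cyclically consecutive levels are unrelated.*

*(c) Each good set $S$ can be assigned a* phase *in $V^*$, in such a way that acting on $S$ by $\ell$ adds $\ell$ to its phase. Good sets whose union is independent have the same phase.*

**Proof** (a) Suppose that $S$ meets the core of $t$ in a set $C$ with $\nu$ contradictory pairs. A wire contributes at most $h$ interior vertices, and at most $h-1$ if both of its ends lie in $C$. Thus

$$|S\cap\Gamma_t|\le42h+|C|-2\nu.$$

The core splits into four groups of pairwise contradictory vertices: the assignments and the three pairs of literals. For integers $j\ge0$, we have $j-2\binom j2\le1$, with equality only at $j=1$. Hence $|C|-2\nu\le4$. Equality requires that $C$ consist of one assignment and the three literals that agree with it.

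(b) Let $C^*$ be the set of core vertices that give only the value $0$. Consider a wire from $u$ to $u'$ and $0\le j\le h$. If $u\in C^*$, include $p_j$ for even $j$, and otherwise include it for odd $j$. Treat $p_{\Lambda-j}$ in the same way according to $u'$. Since $h$ is even and $u,u'$ are not both in $C^*$, the vertices $p_h,p_{h+1}$ are not both included. The resulting set is independent, and every test is tight.

Now take two of its vertices on consecutive levels. If the levels are $j,j+1$ with $0\le j<h$, their wires start at different core vertices, because exactly one of these starts lies in $C^*$. Here a core vertex counts as its own start. The two vertices are therefore unrelated. The case $h<j\le 2h$ is symmetric. If the levels are $h,h+1$, the vertices lie on different wires and are again unrelated.

(c) We use the following form of the linearity test (Bellare et al., 1996). If $\phi\colon V\to\mathbb F_2$ violates $\phi(a)+\phi(b)=\phi(a+b)$ on at most an $\varepsilon$ fraction of all pairs, then $\phi$ differs from some $\ell\in V^*$ on at most an $\varepsilon$ fraction of $V$.

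Let $\phi(a)=1$ exactly when $(a,1)\in S$. By the equality case in (a), $\phi$ passes every tight test. For large $m$, we may therefore take $\varepsilon=0.02$. Moreover, $S$ contains exactly one literal on at least $99\%$ of the nonzero vectors. So there is an $\ell\in V^*$ such that, for at least $90\%$ of the nonzero $a$, the only literal on $a$ in $S$ is $(a,\ell(a))$. Distinct functionals disagree on half of $V$, so $\ell$ is unique. Call it the phase of $S$. This definition commutes with the action of $V^*$.

If $S$ and $S'$ are good and $S\cup S'$ is independent, then by (a) they coincide on every gadget that is tight for both. They thus have the same literals on at least $98\%$ of the nonzero vectors. Their phases agree on at least $78\%$ of the nonzero vectors, and so are equal. ∎

**Theorem 6** *There are universal constants $c,C,d_0>0$ such that, for every $d\ge d_0$, every norm on $\mathbb R^d$, every $n\ge3$, and every $0<R\le2^d$, we have $c\min\{1,d/R\}\le\mathcal E_n(R)\le C\min\{1,d/R\}$.*

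**Proof** The upper bound follows from Proposition 5 when $R\ge8d$, and from $\mathcal E_n\le1$ otherwise. For the lower bound, $\mathcal E_n$ is nonincreasing, so we may assume that $C_0d\le R\le2^d$ for a large universal constant $C_0$.

*Step 1: labels.* Choose a two-dimensional subspace. By John's theorem, it has a Euclidean norm $|\cdot|$ with $|x|/\sqrt2\le\|x\|\le|x|$. Let $q_0,\dots,q_{\Lambda-1}$ be the vertices of a regular polygon in this plane, centered at $0$, with Euclidean side $1.6$. Consecutive vertices are at distance at most $1.6$. Other distinct pairs are at distance at least $3.2\cos(\pi/\Lambda)/\sqrt2>2$.

For each pair $i\ne j$, choose a functional of norm one on $\mathbb R^d$ that takes the value $\|q_i-q_j\|$ at $q_i-q_j$. Let $X$ be the intersection of their kernels, which has codimension at most $\Lambda^2$. The *slices* $q_j+X$ are disjoint, and nonconsecutive slices are more than $2$ apart. Label the slices by a proper three-coloring of the cycle, and give all other points the label $1$.

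Choose a subspace $H\subset X$ of dimension $m=\lfloor d/4\rfloor$. For large $d$, the normed quotient $X/H$ has dimension at least $d/2$.

*Step 2: sites and cells.* Tile a parallelepiped $\Omega\subset H$ by congruent parallelepipeds of diameter at most $0.05$, and call their centers *sites*. Take $\Omega$ so large that, within $H$,

$$\operatorname{vol}(\Omega+B_{0.05})\le\Big(1+\frac m{10^4R}\Big)\operatorname{vol}(\Omega).\tag{6}$$

Draw a sequence of independent uniform centers from the $2R$-neighborhood of $\Omega$ in $H$, and assign each site to the first center within distance $R$. This partitions the sites into *cells* of diameter at most $2R$.

Let $\rho=4h^2$. Call a site $e$ *regular* if at most two cells meet $B(e,\rho)$. If $e$ is not regular, then the first two centers to land in $B(e,R+\rho)$ both miss $B(e,R-\rho)$. This has probability

$$\Big(1-\Big(\frac{R-\rho}{R+\rho}\Big)^m\Big)^2\le\Big(\frac{2m\rho}R\Big)^2.$$

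Fix a partition in which at most this fraction of the sites is not regular.

For a regular site $e$, let $\chi(e)$ be the probability vector on cells $Q$ that is proportional to $\max\{0,\rho-\operatorname{dist}(e,Q)\}$. The cell containing $e$ has weight at least $1/2$. For two regular sites, the unnormalized vectors differ in at most four entries, each by at most $\|e-e'\|$, and both have sum at least $\rho$. Hence

$$\|\chi(e)-\chi(e')\|_1\le8\|e-e'\|/\rho.$$

*Step 3: the random distribution.* For each anchor $u$ and cell $Q$, independently draw a uniform point from the ball of radius $h/20$ in $X/H$. Let $\zeta_{u,Q}\in X$ be a representative of least norm, chosen by a fixed measurable rule. For a regular site $e$ and a vertex $p$ of $\Gamma$, define

$$\theta_p(e)=\sum_{u,Q}\kappa_p(u)\,\chi_Q(e)\,\zeta_{u,Q}.$$

Then $\|\theta_p(e)\|\le h/20$, and

$$\begin{aligned}\|\theta_p(e)-\theta_{p'}(e)\|&\le0.1&&\text{if }p,p'\text{ are adjacent},\\ \|\theta_p(e)-\theta_p(e')\|&\le0.1&&\text{if }\|e-e'\|\le h.\end{aligned}\tag{7}$$

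Call $e$ *active* if it is regular and $\operatorname{dist}(\theta_p(e)-\theta_{p'}(e),H)\ge4$ for all unrelated $p,p'$. For such a pair, some $\zeta_{u,Q}$ enters the difference with coefficient at least $1/4$. Conditioning on the other variables and comparing volumes in $X/H$ bounds the failure probability by $(320/h)^{d/2}$. There are at most $(16^mM)^2\le M^2\,16^{d/2}$ pairs. So for large $d$, a regular site is inactive with probability at most $4^{-d}$. For large $C_0$, the expected fraction of inactive sites is therefore at most

$$\Big(\frac{2m\rho}R\Big)^2+4^{-d}\le\frac m{4000R}.\tag{8}$$

To sample from $P$, choose a uniform site $e$. If it is inactive, output one fixed remote atom. Otherwise, choose a uniform test $t$ and a uniform vertex $p\in\Gamma_t$, and output the point

$$x(e,p)=e+q_{\operatorname{level}(p)}+\theta_p(e)$$

with the label of its slice. Note that $\|x(e,p)-e\|\le h$.

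*Step 4: conflicts.* Let $e,e'$ be active. If $p,p'$ are adjacent in $\Gamma$ and $\|e-e'\|\le0.2$, then $x(e,p)$ and $x(e',p')$ conflict. Indeed, their labels differ, and by (7) their distance is at most $0.2+1.6+0.1+0.1=2$.

On the other hand, no conflict occurs when $p,p'\in S^*$. Such a conflict would require consecutive levels, so $p,p'$ would be unrelated by Lemma 10(b). It would also require $\|e-e'\|\le2+1.6+h/10\le h$. Then (7) would give

$$\|e-e'+\theta_p(e)-\theta_{p'}(e)\|\le2+1.6+0.1<4,$$

contrary to the activity of $e$. By Proposition 1, one classifier protects the remote atom and a fraction $M^*/M$ of the mass of every active site.

*Step 5: the loss of a local rule.* Fix an $R$-local rule and its seed. For an active site $e$, let $S(e)$ be the set of $p$ for which $x(e,p)$ is protected. By Step 4, $S(e)$ is independent. By Lemma 10(a), the rule protects at most a fraction $M^*/M$ of the mass of $e$. If $S(e)$ is not good, it falls short of this by at least $1/(100M)$. Thus

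$$\mathcal L_P(f_P)-\mathcal L_P^*\ge\frac{\gamma}{100M},\tag{9}$$

where $\gamma$ is the fraction of sites $e$ that are active and whose set $S(e)$ is not good.

For $\ell\in V^*$, let $A_\ell$ be the union of the closed tiles of the active sites whose set $S(e)$ is good with phase $\ell$. These sets have three properties.

First, they are separated. If two active sites are within distance $0.2$, then $S(e)\cup S(e')$ is independent by Step 4. By Lemma 10(c), distinct sets $A_\ell$ are more than $0.1$ apart.

Second, each phase is unlikely. Permute the variables $\zeta_{u,Q}$ by letting one element of $V^*$ act on the anchors in all cells. This preserves their joint law, the set of active sites, and the distribution $P$ itself. The classifier is therefore unchanged, while every phase is shifted by that element. So a given site has a given phase with probability at most $4^{-m}$.

Third, distant sites are independent. The activity of $e$ and the set $S(e)$ depend only on the variables of cells within distance $R+1+2h+\rho\le2R$ of $e$. Cells have diameter at most $2R$, so sites more than $6R$ apart depend on disjoint sets of variables.

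Lemma 9 now applies in $H$ with $\delta=0.05$ and $D=7R$. Together with (6), it bounds the expected fraction of sites that are active with $S(e)$ good by

$$\frac{1+m/(10^4R)}{1+m/(1400R)}\le1-\frac m{2000R}.$$

By (8), $\mathbb E\gamma\ge m/(4000R)$. Then (9) gives

$$\mathbb E\big[\mathcal L_P(f_P)-\mathcal L_P^*\big]\ge\frac m{4\cdot10^5\,MR}.$$

Since $m=\lfloor d/4\rfloor$ and $M$ is a universal constant, the proof is complete. ∎
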